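# Efficient in-sample forecasting with arbitrarily many components

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An in-sample forecast fits a multiplicative distribution where data are observed and integrates it where they are not. We study such forecasts for $d$ independent components with arbitrary distributions, observed only on a known region. We assume that the region carries at least a fraction $\kappa>0$ of the second moment of every additive function. The nonparametric maximum likelihood forecast, which on a triangle is the chain-ladder forecast, is shown to equal an average of $n$ independent terms plus a remainder of order $1/n$ in probability. The constants depend only on $\kappa$, so $d$ may be arbitrarily large relative to the sample size $n$. For bounded integrands and nondegenerate limits, this gives asymptotic efficiency and prediction intervals for claim numbers, however fast $d$ grows. The assumption is necessary for root-$n$ forecasting of all square-integrable quantities. It excludes the extreme corners of a continuous run-off triangle. In an example satisfying the assumption, componentwise time reversal is inconsistent.

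*Some key words:* Chain-ladder; Curse of dimensionality; Hoeffding decomposition; Nonparametric maximum likelihood; Random truncation; Semiparametric efficiency.

## 1. INTRODUCTION

An insurance claim enters the data when its underwriting date plus its reporting delay does not exceed the present date. If date and delay are independent, the observed triangle determines the distribution of the claims still to come. Hiabu et al. (2016) showed that reversing time splits this problem into two one-dimensional survival problems, and developed the theory of the resulting density estimators. The insurer, however, needs integrals of the fitted density over the future triangle and its diagonals. Their paper ends by noting that such integrals require further theory.

This raises a more general question. The attraction of in-sample forecasting is that a multivariate forecast is assembled from one-dimensional pieces. Does the forecast itself escape the curse of dimensionality? A record may pass through many stages before it is seen, and the observed region need not be a triangle. With $d$ components, $d$ estimation errors enter the forecast. They come from the same records and are made dependent by the truncation.

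We answer this question for the nonparametric maximum likelihood estimator, under one inequality linking the region to the distribution. The forecast error is the sample mean of the efficient influence function, up to a term of order $1/n$ whose bound does not involve $d$. No smoothness, sparsity or tuning parameter is needed. The estimator fits up to $nd$ point masses to $n$ records, and the fitted distribution may be singular with respect to the true one. Nevertheless, for any prescribed bounded integrand with nondegenerate limiting variance, no other method is better in the local minimax sense.

On a two-dimensional triangle the estimator coincides with the product-limit estimator in reversed time. In higher dimensions the two differ. In the example of §6, componentwise time reversal forecasts about 27% of the outstanding claims, while maximum likelihood is root-$n$ consistent.

## 2. MULTIPLICATIVE FORECASTING AND RELATED WORK

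Martínez-Miranda et al. (2013) interpreted chain-ladder as structured density estimation. Mammen et al. (2015) and Lee et al. (2015) treat general planar supports by projecting a kernel estimator onto the multiplicative model, and Bischofberger et al. (2020) extend time reversal to claim amounts. These papers work in a fixed dimension, and their limit theory concerns smooth component densities.

The triangle is also the random truncation model, whose product-limit estimators were analysed by Woodroofe (1985) and Keiding & Gill (1990). He & Yang (1998) proved asymptotic normality of the estimated truncation probability, and Stute & Wang (2008) did so for integrals of one component. These are the closest results on forecasts. They allow weaker positivity conditions than ours, but depend on the explicit form of the estimator for two components and one-sided truncation.

For discrete components our model is quasi-independence in an incomplete contingency table (Goodman, 1968). General likelihood theory in growing dimension restricts the number of parameters in terms of the sample size (Haberman, 1977; Portnoy, 1988). Fotakis et al. (2020) estimate truncated binary product distributions, with sample sizes that grow with $d$. Their fatness and anti-concentration conditions are precursors of the conditions in §3. Without truncation, our estimator is the product of the empirical marginals, whose variance is known exactly in every dimension; see Kuntz et al. (2022). That calculation uses independence between the observed components, which truncation destroys.

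Our proof borrows several ideas. It uses the orthogonal decomposition of Hoeffding (1948) and Efron & Stein (1981), and solves the likelihood equations by a fixed point argument, as in Haberman (1977). It starts from the empirical product measure reweighted by the population solution, as Rigollet & Stromme (2025) do for entropic transport between two marginals. One step compares an integral operator with its sampled version, in the spirit of Koltchinskii & Giné (2000). The main new tool is Lemma 2, which bounds second moments for the truncated data array by those for an array with independent entries, with constants free of $d$.

## 3. MODEL

Let $P=P_1\otimes\cdots\otimes P_d$ be an unknown product probability on $\mathcal X_1\times\cdots\times\mathcal X_d$, where the $\mathcal X_j$ are standard Borel spaces. A component may be discrete, continuous or vector-valued, such as a delay together with a claim amount. The observed region $\mathcal I$ is a known Borel set with indicator $\chi$ and unknown probability $p=P(\mathcal I)>0$. The data $X_i=(X_{i1},\ldots,X_{id})$ $(i=1,\ldots,n)$ are independent with distribution $P_{\mathcal I}=P(\cdot\mid\mathcal I)$.

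We write $P\phi=\int\phi\,dP$ and $\|\phi\|_P^2=P|\phi|^2$. For a given Borel function $\phi$, the quantity to be forecast is
$$
\theta=P\phi/p .
$$
If $\phi$ is the indicator of a future region $\mathcal J$, then $\theta$ is the ratio of the expected numbers of future and observed claims. A vector of indicators of successive diagonals gives the run-off by calendar period.

Let $\mathcal A$ be the closed subspace of $L^2(P)$ formed by the additive functions $a(x)=\sum_ja_j(x_j)$, constants included. We make one assumption.

*Condition 1.* For some $\kappa\in(0,1]$, we have $P(\chi a^2)\ge\kappa P(a^2)$ for all $a\in\mathcal A$.

Additive functions are the directions in which the logarithm of a multiplicative density can move. The condition says that every such movement is visible on $\mathcal I$. Functions of one component show that $p\ge\kappa$ and that
$$
\pi_j(x_j)=P(\mathcal I\mid x_j)\ge\kappa \tag{1}
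$$
almost everywhere. After deleting null sets from the $\mathcal X_j$, we may suppose that (1) holds everywhere. The following sufficient condition does not deteriorate with the dimension.

**PROPOSITION 1.** *Suppose that, for every $j$, the region $\mathcal I$ contains a Borel set $\mathcal I_j$ whose indicator does not depend on $x_j$ and for which $P(\mathcal I_j)\ge\varepsilon>0$. Then Condition 1 holds with $\kappa=c\varepsilon^4$, where $c>0$ is universal.*

All proofs are collected in the Supplementary Material. In actuarial terms, Proposition 1 asks that a fixed share of the portfolio be fully run off in each direction. For $\mathcal I=\{x:\sum_jx_j\le T\}$ and $\mathcal X_j=[0,T_j]$, take $\mathcal I_j=\{x:\sum_{k\ne j}x_k\le T-T_j\}$.

For a triangle with continuous positive densities on $[0,T]^2$, inequality (1) fails at two corners. It is restored by discarding cohorts and delays larger than $T-\delta$. This preserves the multiplicative structure, and Proposition 1 then applies with $\varepsilon$ of order $\delta$.

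## 4. CHAIN-LADDER ESTIMATOR IN ANY DIMENSION

Let $\hat Q_j$ be the empirical distribution of $X_{1j},\ldots,X_{nj}$, and put $\hat Q=\hat Q_1\otimes\cdots\otimes\hat Q_d$. We call the support of $\hat Q$ the grid. Define $\hat P$ as the maximizer of
$$
\prod_{i=1}^n\frac{\prod_{j=1}^dP_j'(\{X_{ij}\})}{P'(\mathcal I)}
$$
over product probabilities $P'$ on the grid. The forecast is
$$
\hat\theta=\hat P\phi/\hat P(\mathcal I).
$$
If there is no unique maximizer, we set $\hat P=\hat Q$.

The loglikelihood is concave in the logarithms of the masses. Its stationarity equations are
$$
\hat P_{\mathcal I}\,a=n^{-1}\sum_{i=1}^na(X_i)=\hat Qa\qquad\text{for every additive }a. \tag{2}
$$
Thus fitted and observed marginal totals agree. On a discrete triangle these are the equations of the chain-ladder method (Kuang et al., 2009). They can also be written as $\hat P_j(\{x_j\})\propto\hat Q_j(\{x_j\})/\hat P(\mathcal I\mid x_j)$, the form used in iterative proportional fitting. On a simplex, the denominator involves only the convolution of the other components.

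## 5. ASYMPTOTICS FOR THE FORECAST

### 5·1. *An expansion that is uniform in the dimension*

Under Condition 1, for every $\phi\in L^2(P)$ there is a unique $\eta\in\mathcal A$ with
$$
P(\chi\eta a)=P(\phi a)\qquad(a\in\mathcal A). \tag{3}
$$
Taking $a=\eta$ gives $\|\eta\|_P\le\|\phi\|_P/\kappa$, and taking $a=1$ gives $P_{\mathcal I}\eta=\theta$. Define
$$
\psi=\eta-\theta,\qquad\sigma^2=P_{\mathcal I}(\psi^2),\qquad\zeta=\phi-\chi\eta .
$$
Then $\sigma^2\le\|\phi\|_P^2/\kappa^2$. For vector-valued $\phi$, the functions $\eta$, $\psi$ and $\zeta$ are defined coordinatewise, and $|\cdot|$ is the Euclidean norm.

**THEOREM 1.** *Under Condition 1 there is a constant $C$, depending only on $\kappa$ and bounded by a universal power of $2/\kappa$, such that the following holds for all $n$ and $d$. With probability at least $1-C/n$, the likelihood has a unique maximizer. For every $m$ and every $\mathbb R^m$-valued $\phi$ with $\|\phi\|_P<\infty$,*
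$$
\hat\theta-\theta=\frac1n\sum_{i=1}^n\psi(X_i)+r_n,\qquad
\operatorname{pr}\left(|r_n|>\frac{t\|\phi\|_P}{n}\right)\le C\left(t^{-2/3}+n^{-1}\right)\quad(t>0).
$$

A vector of indicators of disjoint future periods has $\|\phi\|_P\le1$. The theorem therefore controls the root sum of squared errors over all periods, whatever their number. This is the error measure used for the run-off in the simulations of Hiabu et al. (2016).

The mechanism is as follows. Equation (2) gives the exact identity
$$
r_n=\hat P\zeta/\hat P(\mathcal I). \tag{4}
$$
By (3), $\zeta$ is orthogonal to every additive function, so the error in a single component cannot contribute to $\hat P\zeta$ by itself. There remain contributions from every set of two or more components. The work lies in showing that these are nearly orthogonal, although they are computed from the same truncated records.

### 5·2. *Efficiency and necessity*

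By a regular sequence we mean a sequence of problems $(d,P,\mathcal I,\phi)$, varying arbitrarily with the sample size, in which $\phi$ is real-valued, $|\phi|\le1$, and Condition 1 holds with a fixed $\kappa$. For additive $a$, let $P^{a}$ be the product probability with density proportional to $\exp(n^{-1/2}a)$ relative to $P$. Write $\theta_a$, $E_a$ and $\operatorname{pr}_a$ for the corresponding target, expectation and probability.

**THEOREM 2.** (i) *Along a regular sequence with $\sigma\to\sigma_0>0$, we have $n^{1/2}(\hat\theta-\theta)\to N(0,\sigma_0^2)$ in distribution. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Every sequence of estimators $\tilde\theta$ satisfies*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|t|\le M}E_{t\psi}\,\ell\{n^{1/2}(\tilde\theta-\theta_{t\psi})\}\ge\int\ell\,dN(0,\sigma_0^2),
$$
*with equality for $\tilde\theta=\hat\theta$.*

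(ii) *Fix $d$, $P$ and $\mathcal I$, and suppose that Condition 1 fails for every $\kappa>0$. Then there is a $\phi\in L^2(P)$ with the following property. For every $M$ there is a bounded additive $a$ such that every sequence of estimators satisfies*
$$
\liminf_{n\to\infty}\max_{t\in\{0,1\}}\operatorname{pr}_{ta}\left(n^{1/2}|\tilde\theta-\theta_{ta}|>M\right)\ge1/4 .
$$

Part (ii) applies the familiar connection between unbounded information bounds and failure of root-$n$ estimation (van der Vaart, 1991). It shows that no method can forecast all square-integrable quantities at the root-$n$ rate, locally uniformly, under a weaker condition.

### 5·3. *Prediction intervals for claims reserving*

Let $\hat\eta$ solve (3) with $\hat P$ in place of $P$, and put $\hat\sigma^2=\hat P_{\mathcal I}(\hat\eta^2)-\hat\theta^2$. Suppose that an unknown number $n^*$ of claims are drawn independently from $P$. We observe the $n$ claims that fall in $\mathcal I$, and wish to predict the number $n_{\mathcal J}$ falling in a disjoint region $\mathcal J$.

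**COROLLARY 1.** *Along every regular sequence, $\hat\sigma^2=\sigma^2+O_P(n^{-1/2})$. Let $n^*\to\infty$ along a regular sequence in which $\phi$ is the indicator of $\mathcal J$ and $P(\mathcal J)$ is bounded away from zero. Then*
$$
\frac{n\hat\theta-n_{\mathcal J}}{\{n(\hat\theta+\hat\theta^2+\hat\sigma^2)\}^{1/2}}\to N(0,1)
$$
*in distribution.*

## 6. ILLUSTRATION

Time reversal has a natural extension to the simplex. Each $X_{ij}$ is right-truncated by $T-\sum_{k\ne j}X_{ik}$, so each $P_j$ can be estimated by a product-limit estimator in reversed time. Let $\hat\theta^R$ be the forecast obtained from the product of these estimators.

Consider an even number $d$ of stages, each taking zero or one day with equal probability. Let $\mathcal I=\{x:\sum_jx_j\le d/2\}$, and let $\phi=1-\chi$. Proposition 1 applies with $\varepsilon=1/2$.

**PROPOSITION 2.** *In this example, let $n\to\infty$ and $d\to\infty$. Then $\theta\to1$, and $n^{1/2}(\hat\theta-\theta)\to N\{0,8/(\pi-2)\}$ in distribution. If also $d/n^2\to\infty$, then*
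$$
\hat\theta^R\to\frac1{\Phi\{(2/\pi)^{1/2}\}}-1\approx0.27
$$
*in probability, where $\Phi$ is the standard normal distribution function.*

Time reversal corrects for truncation only through records that one component could have pushed out of the observed region. When the components are numerous and small, the sample contains no such records. Equation (2) instead uses the fitted distribution of all the other components.

## 7. CONCLUDING REMARKS

Under Condition 1, the worst-case accuracy of in-sample forecasting is governed by $\kappa$ and not by the number of components. The power of $\kappa$ in Theorem 1 is large, and we have not tried to optimize it.

Three restrictions should be kept in mind. The function $\phi$ must be chosen independently of the data, since for continuous components the grid has fitted probability one and true probability zero. The results concern the unsmoothed estimator, and do not cover integrals reaching into a corner where $\pi_j$ tends to zero. Finally, calendar effects are excluded, because the proofs use independence before truncation throughout.

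## SUPPLEMENTARY MATERIAL

### S1. *Notation and change of measure*

In §§S1–S4, Condition 1 holds and $C$ denotes positive constants, varying between occurrences, that are bounded by a universal power of $2/\kappa$. Put $u_j=\pi_j/p\ge\kappa$. The $j$th marginal of $P_{\mathcal I}$ is $Q_j=u_jP_j$. Let
$$
Q=Q_1\otimes\cdots\otimes Q_d,\qquad w=\frac{dP}{dQ}=\prod_ju_j^{-1},\qquad\rho=\frac{dP_{\mathcal I}}{dQ}=\frac{\chi w}{p}.
$$

Every $F\in L^2(Q)$ has an orthogonal Hoeffding decomposition $F=\sum_SF^S$ over $S\subseteq\{1,\ldots,d\}$. The term $F^S$ depends only on $x_S$ and has $Q_j$-integral zero for each $j\in S$. For $\phi\in L^2(P)$ we write $\phi_S=(\phi w)^S$. The law of the data is absolutely continuous with respect to $Q^n$, so identities holding $Q$-almost everywhere hold almost surely on the whole grid.

**LEMMA 1.** *Let $\tau=\kappa^2/2$. For $\phi\in L^2(P)$ and $F\in L^2(Q)$,*
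$$
\sum_S\tau^{|S|}\|\phi_S\|_Q^2\le e\|\phi\|_P^2,\qquad P(F^2)\le e\sum_S\tau^{-|S|}\|F^S\|_Q^2 .
$$
*The same inequalities hold on the product of any subset of the components.*

*Proof.* Let $v_j=\operatorname{var}_{Q_j}(1/u_j)=P_j\{(u_j-1)^2/u_j\}$. Bessel's inequality gives $\sum_jP_j\{(u_j-1)^2\}\le\operatorname{var}_P(\chi/p)\le1/\kappa$, so $\sum_jv_j\le\kappa^{-2}$. For a function $f$ of $x_j$,
$$
\operatorname{var}_{Q_j}(f/u_j)\le2(P_jf)^2v_j+2\kappa^{-1}\operatorname{var}_{P_j}(f),
$$
and hence
$$
\{Q_j(f/u_j)\}^2+\tau\operatorname{var}_{Q_j}(f/u_j)\le(1+\kappa^2v_j)P_j(f^2).
$$
The map $\phi\mapsto\sum_S\tau^{|S|/2}\phi_S$ from $L^2(P)$ to $L^2(Q)$ is the tensor product of its one-component versions. Its squared norm is therefore at most $\prod_j(1+\kappa^2v_j)\le e$. Its adjoint is $F\mapsto\sum_S\tau^{|S|/2}F^S$, which gives the second inequality. The argument applies unchanged to a subset of the components. □

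### S2. *Comparison with an independent array*

Regard the data as an $n\times d$ array. Under $Q^n$ all its entries are independent, so a function $F$ of the array has Hoeffding terms $F^B$ indexed by sets $B$ of cells. Let $m(B)$ be the number of rows in which $B$ has at least two cells. The symbol $E$ refers to the actual law $P_{\mathcal I}^n$.

**LEMMA 2.** *With $\lambda=3e/(\kappa\tau)$, every $F\in L^2(Q^n)$ satisfies*
$$
E(F^2)\le e\sum_B\lambda^{|B|}n^{m(B)}\|F^B\|_{Q^n}^2 .
$$

*Proof.* First let $F$ depend on one row. Write $F=F_0+F_1+F_2$, collecting the terms with $|S|=0$, $|S|=1$ and $|S|\ge2$. Since $P_{\mathcal I}$ and $Q$ have the same marginals, $P_{\mathcal I}F_1=0$. Also $2F_0P_{\mathcal I}F_2\le F_0^2/n+nP_{\mathcal I}(F_2^2)$. Therefore
$$
P_{\mathcal I}(F^2)\le(1+1/n)F_0^2+2P_{\mathcal I}(F_1^2)+(n+2)P_{\mathcal I}(F_2^2).
$$
Using $P_{\mathcal I}\le P/\kappa$ and Lemma 1, we obtain
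$$
P_{\mathcal I}(F^2)\le(1+1/n)F_0^2+\lambda\sum_{|S|=1}\|F^S\|_Q^2+n\sum_{|S|\ge2}\lambda^{|S|}\|F^S\|_Q^2 .
$$
This is an inequality between two nonnegative bounded operators on $L^2(Q)$, and such inequalities are preserved under tensor products. Take the product over the $n$ rows and use $(1+1/n)^n\le e$. □

For real $\phi\in L^2(P)$, a set $A$ of components, and integers $k,l\ge0$, define
$$
U_{A,l}\phi(x_A)=\sum_{S\supseteq A,\ |S|\ge|A|+l}\int\phi_S\prod_{j\notin A}d\hat Q_j,\qquad
Z_{k,l}(\phi)=\Big[\sum_{|A|=k}\hat Q\{(U_{A,l}\phi)^2\}\Big]^{1/2}.
$$
If $\hat Q_jh_j=0$ for $j\in A$ and $h_A=\prod_{j\in A}h_j$, then
$$
\hat Q(\phi wh_A)=\hat Q(h_A\,U_{A,0}\phi), \tag{5}
$$
because $\hat Q(\phi_Sh_A)=0$ unless $S\supseteq A$.

**LEMMA 3.** *Let $\Lambda=2e\lambda/\tau$ and $n\ge\Lambda^2$. For all $k,l\ge0$,*
$$
E\{Z_{k,l}(\phi)^2\}\le e^2(k+l)!\,\Lambda^{k+l}n^{-l}\|\phi\|_P^2 .
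$$

*Proof.* Fix $A$ with $|A|=k$, and fix rows $i_j$ for $j\in A$. The value of $U_{A,l}\phi$ at $(X_{i_jj})_{j\in A}$ is
$$
\sum_{S\supseteq A,\ |S|\ge k+l}n^{-(|S|-k)}\sum_{(i_j)_{j\in S\setminus A}}\phi_S\{(X_{i_jj})_{j\in S}\}.
$$
The summands are Hoeffding terms belonging to the distinct cell sets $\{(i_j,j):j\in S\}$. Apply Lemma 2, average over the fixed rows, and sum over $A$. This gives
$$
E\{Z_{k,l}(\phi)^2\}\le e\sum_{s\ge k+l}\binom sk\lambda^sn^{-(s-k)}\omega_s\sum_{|S|=s}\|\phi_S\|_Q^2 . \tag{6}
$$
Here $\omega_s$ is the mean of $n^{M_s}$, and $M_s$ is the number of boxes receiving at least two balls when $s$ balls are placed independently and uniformly in $n$ boxes.

Since $M_s\le s/2$, we have $\omega_s\le n^{s/2}$. The $t$th ball increases the count by one with conditional probability at most $(t-1)/n$, so also $\omega_s\le s!$. Hence, for $s\ge k+l$,
$$
\omega_s\le\min(s,n^{1/2})^s\le s^{k+l}n^{(s-k-l)/2}\le(k+l)!\,e^sn^{(s-k-l)/2}.
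$$
As $\binom sk\le2^s$, the coefficient of $\tau^s\|\phi_S\|_Q^2$ in (6) is at most
$$
e(k+l)!\,\Lambda^{k+l}n^{-l}(\Lambda n^{-1/2})^{s-k-l}.
$$
The last factor is at most one, and Lemma 1 completes the proof. □

Theorem 1 is trivial for $n<\Lambda^2$ once $C\ge\Lambda^2$. From now on, $n\ge\Lambda^2$.

### S3. *Positivity and curvature on the grid*

**LEMMA 4.** *With probability at least $1-C/n$, the following statements all hold:*

(a) $|\hat Qw-1|\le1/2$;

(b) $|\hat Q(\rho\mid x_j)-1|\le\kappa/8$ *for every $j$ and every observed value $x_j$;*

(c) $\hat Q(\rho a^2)\ge\kappa\hat Q(a^2)/4$ *for every additive $a$ on the grid with $\hat Qa=0$.*

*Proof.* Part (a) follows from Lemma 3, since $|\hat Qw-1|=Z_{0,1}(1)$.

In the rest of the proof, $U$ and $Z$ are evaluated at $\phi=\chi/p$, for which $\phi w=\rho$. We have $\rho^\emptyset=1$ and $\rho^{\{j\}}=0$. Put $K_{jk}(x_j,x_k)=\rho^{\{j,k\}}$ for $j\ne k$, put $K_{jj}=0$, and let $q_j(x_j)=\sum_kQ_k\{K_{jk}(x_j,\cdot)^2\}$. The marginal densities satisfy
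$$
Q(\rho\mid x_A)=\frac{P(\mathcal I\mid x_A)}{p\prod_{j\in A}u_j}\le C\qquad(|A|\le4). \tag{7}
$$
Moreover,
$$
|K_{jk}|\le C,\qquad\sum_jQ_jq_j\le C,\qquad q_j\le C. \tag{8}
$$
The first bound follows from (7), and the second from Lemma 1. For the third, fix $x_j$ and apply Lemma 1 in the other components to $\chi(x_j,\cdot)/\{pu_j(x_j)\}$. The resulting first-order terms are the $K_{jk}(x_j,\cdot)$.

*Part* (b). We have $|\hat Q\rho-1|=Z_{0,1}$ and
$$
\hat Q(\rho\mid x_j)-\hat Q\rho=U_{\{j\},1}(x_j)-\hat Q_jU_{\{j\},1}.
$$
It therefore suffices to show that $\max_{i,j}|U_{\{j\},1}(X_{ij})|\le\kappa/32$ with probability at least $1-C/n$. With $L_j(x_j,y)=\sum_kK_{jk}(x_j,y_k)$,
$$
U_{\{j\},1}(X_{ij})=U_{\{j\},2}(X_{ij})+\frac1nL_j(X_{ij},X_i)+\frac1n\sum_{i'\ne i}L_j(X_{ij},X_{i'}). \tag{9}
$$
The squares of the first term, summed over $i$ and $j$, have expectation $nE(Z_{1,2}^2)\le C/n$. For the second term, Lemma 1 gives $E\{L_j(X_{ij},X_i)^2\}\le CQ_jq_j$, so the corresponding expectation is also at most $C/n$.

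Given $X_i$, the summands in the third term are independent and centred. Under $P$, the function $L=L_j(x_j,\cdot)$ is a sum of independent variables, each bounded by $C$. Lemma 1 and (8) give $P(L^2)\le Cq_j(x_j)\le C$. Consequently
$$
P_{\mathcal I}(L^4)\le C[\{P(L^2)\}^2+P(L^2)]\le Cq_j(x_j).
$$
The third term in (9) thus has fourth moment at most $Cn^{-2}Q_jq_j$, and these bounds sum over $i$ and $j$ to at most $C/n$. Markov's inequality proves (b).

*Part* (c). Let $K(x,y)$ be the $d\times d$ matrix with entries $K_{jk}(x_j,y_k)$, and let $|\cdot|$ denote the Frobenius norm. Let $X_0$ be an additional independent observation. For all $i,i'\in\{0,\ldots,n\}$, equal or not,
$$
E|K(X_i,X_{i'})|^4\le C. \tag{10}
$$
To see this, expand the left-hand side into products $K_{jk}^2K_{j'k'}^2$. Each involves at most four cells, so by (7) we may treat the cells as independent at the cost of a factor $C$. The products whose two factors share no cell contribute at most $(\sum_jQ_jq_j)^2$. Those sharing one cell contribute at most $4\sum_jQ_j(q_j^2)$, and those sharing two contribute at most $2\sum_{j,k}Q(K_{jk}^4)$. Now use (8).

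Let $\mathcal H=L^2(P_{\mathcal I};\mathbb R^d)$, and let $\mathcal H_n=(\mathbb R^d)^n$ with squared norm $n^{-1}\sum_i|\gamma_i|^2$. Let $\mathcal K$ be the integral operator on $\mathcal H$ with kernel $K$. Define $V:\mathcal H_n\to\mathcal H$ and $\hat{\mathcal K}:\mathcal H_n\to\mathcal H_n$ by
$$
(V\gamma)(x)=\frac1n\sum_{i'}K(x,X_{i'})\gamma_{i'},\qquad(\hat{\mathcal K}\gamma)_i=\frac1n\sum_{i'}K(X_i,X_{i'})\gamma_{i'} .
$$
Both $\mathcal K$ and $\hat{\mathcal K}$ are self-adjoint.

For $f=(f_1,\ldots,f_d)\in\mathcal H$, put $a_j=P_{\mathcal I}(f_j\mid x_j)-P_{\mathcal I}f_j$ and $a=\sum_ja_j$. Then $Q(a^2)\le\|f\|^2$ and $\langle f,\mathcal Kf\rangle=P_{\mathcal I}(a^2)-Q(a^2)$. Condition 1 and $u_j\le1/p$ give $P_{\mathcal I}(a^2)\ge(\kappa/p)\operatorname{var}_P(a)\ge\kappa Q(a^2)$. Thus $\mathcal K\ge\kappa-1$.

The operators $V\hat{\mathcal K}-\mathcal KV$ and $\hat{\mathcal K}^2-V^*V$ both have kernel
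$$
D(x,y)=\frac1n\sum_{l=1}^nK(x,X_l)K(X_l,y)-\int K(x,z)K(z,y)\,dP_{\mathcal I}(z).
$$
At $(x,y)=(X_i,X_{i'})$, the centred summands with $l\notin\{i,i'\}$ are conditionally independent with mean zero, and at most two others remain. By (10), $E|D(X_i,X_{i'})|^2\le C/n$. Both operators therefore have expected squared Hilbert–Schmidt norm at most $C/n$. With probability at least $1-C/n$, both have norm at most $\kappa/8$.

On this event, suppose that $\hat{\mathcal K}\gamma=-\mu\gamma$ with $\|\gamma\|=1$ and $\mu\ge1-\kappa/2$. Then $\|V\gamma\|^2\ge\mu^2-\kappa/8\ge1/8$, whereas
$$
(\kappa/2)\|V\gamma\|\le\|(\mathcal K+\mu)V\gamma\|\le\kappa/8 .
$$
These inequalities contradict each other. Hence $\hat{\mathcal K}\ge\kappa/2-1$.

Finally, let $a=\sum_ja_j$ with $\hat Q_ja_j=0$, and let $\gamma_i$ have coordinates $a_j(X_{ij})$. Then $\|\gamma\|^2=\hat Q(a^2)$, and (5) gives
$$
\hat Q(\rho a^2)=\sum_j\hat Q_j\{a_j^2\hat Q(\rho\mid x_j)\}+\langle\gamma,\hat{\mathcal K}\gamma\rangle+2\sum_{j<k}\hat Q(a_ja_kU_{\{j,k\},1}).
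$$
The last term is at most $2^{1/2}Z_{2,1}\|\gamma\|^2$ in absolute value. By Lemma 3, $2^{1/2}Z_{2,1}\le\kappa/8$ with probability at least $1-C/n$. Together with (b), this proves (c). □

### S4. *Proof of Theorem 1*

Let $\xi=Z_{1,1}(\chi/p)$, so that $E(\xi^2)\le C/n$. We work on the event that the conclusions of Lemma 4 hold and $\xi\le1/C_0$, where $C_0$ is a sufficiently large universal power of $2/\kappa$. This event has probability at least $1-C/n$.

*Step 1: linearization.* Put $\bar P=w\hat Q/\hat Qw$. This is a product probability on the grid, and $\|\cdot\|$ now denotes the norm of $L^2(\bar P)$. We have
$$
\frac{d\hat Q_j}{d\bar P_j}=\pi_j\hat Q_j(1/\pi_j)\in[\kappa,1/\kappa],\qquad\chi\,d\bar P=\frac p{\hat Qw}\,\rho\,d\hat Q. \tag{11}
$$
The variances of an additive function under $\hat Q$ and $\bar P$ therefore agree up to a factor $1/\kappa$. By Lemma 4(a) and (b), both $\bar P\chi$ and $\bar P(\chi\mid x_j)$ are at least $1/C$.

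Let $\mathcal G$ be the space of functions $g=\sum_jg_j$ on the grid with $\bar P_jg_j=0$. For $a\in\mathcal G$ and any function $G$ on the grid, put
$$
a^\circ=a-\hat Qa,\qquad\beta(G,a)=\bar P(\chi Ga^\circ).
$$
By (5), (11) and $\rho^{\{j\}}=0$, we have $|\beta(1,a)|\le C\xi\|a\|$. Since $(\hat Qa)\bar P\chi=\bar P(\chi a)-\beta(1,a)$, it follows that
$$
|\hat Qa|\le C\|a\|,\qquad|\beta(G,a)|\le C\|G\|\,\|a\|. \tag{12}
$$
Lemma 4(c) and the choice of $C_0$ give
$$
\beta(a,a)=\bar P\{\chi(a^\circ)^2\}+(\hat Qa)\beta(1,a)\ge\|a\|^2/C. \tag{13}
$$
For every $G$ there is thus a unique $\mathcal LG\in\mathcal G$ with $\beta(\mathcal LG,a)=-\beta(G,a)$ for all $a\in\mathcal G$. The linear map $\mathcal L$ satisfies $\|\mathcal L\|\le C$ and $\|\mathcal L1\|\le C\xi$.

*Step 2: solution of the likelihood equations.* For $g\in\mathcal G$, write
$$
G=\prod_j(1+g_j)=1+g+R(g),\qquad R(g)=\sum_{|A|\ge2}g_A .
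$$
Terms belonging to different sets $A$ are orthogonal under $\bar P$. If $\|g\|,\|g'\|\le r\le1$, then
$$
\sum_{|A|=k}\|g_A-g_A'\|^2\le\frac{\|g^{\otimes k}-g'^{\otimes k}\|^2}{k!}\le\frac{k^2r^{2k-2}}{k!}\|g-g'\|^2 .
$$
Summing over $k\ge2$ gives
$$
\|R(g)-R(g')\|\le3r\|g-g'\|. \tag{14}
$$
For large $C_0$, the map $g\mapsto\mathcal L\{1+R(g)\}$ is therefore a contraction of the closed ball of radius $2\|\mathcal L1\|$ into itself. Its fixed point satisfies $\|g\|\le C\xi$ and $\beta(G,a)=0$ for all $a\in\mathcal G$.

With $G_{-j}=\prod_{k\ne j}(1+g_k)$, these equations state that
$$
\{1+g_j(x_j)\}\,\bar P(\chi G_{-j}\mid x_j)=\bar P(\chi G)\,\frac{d\hat Q_j}{d\bar P_j}(x_j).
$$
Both $\|G-1\|$ and $\|G_{-j}-1\|$ are at most $\{\exp(\|g\|^2)-1\}^{1/2}\le C\xi$, and $G_{-j}$ does not depend on $x_j$. Hence $\bar P(\chi G)$ and $\bar P(\chi G_{-j}\mid x_j)$ lie in $[1/C,2]$, so that
$$
0<1+g_j\le C. \tag{15}
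$$
Thus $G\bar P$ is a product probability with full support on the grid, and it solves (2).

Every product probability with positive likelihood is proportional to $e^a\bar P$ for a unique $a\in\mathcal G$. Up to a constant, its loglikelihood is $n\{\hat Qa-\log\bar P(\chi e^a)\}$. This is strictly concave unless some nonzero $a\in\mathcal G$ is constant on the part of the grid in $\mathcal I$. As the observations lie there, that constant would be $\hat Qa$. Then $\beta(a,a)=0$, contrary to (13). So $\hat P=G\bar P$ is the unique maximizer.

*Step 3: the remainder.* First let $\phi$ be real-valued. By (11), $|\hat Q_jg_j|\le C\xi\le1/2$. Write
$$
1+g_j=(1+\hat Q_jg_j)(1+h_j),\qquad H=\prod_j(1+h_j),\qquad\nu^2=\sum_j\hat Q_j(h_j^2).
$$
Then $\hat Q_jh_j=0$ and $\nu\le C\xi$. By (12), $0<\prod_j(1+\hat Q_jg_j)\le\exp(\hat Qg)\le2$. We also have $\sum_{|A|=k}\hat Q(h_A^2)\le\nu^{2k}/k!$. Equations (4) and (5) now give
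$$
|r_n|\le C|\hat Q(\zeta wH)|\le C\sum_{k\ge0}\frac{\nu^k}{(k!)^{1/2}}Z_{k,0}(\zeta).
$$

By (3), $Q(\zeta wa)=P(\zeta a)=0$ for all additive $a$, so $\zeta_S=0$ for $|S|\le1$. Hence $Z_{0,0}(\zeta)=Z_{0,2}(\zeta)$ and $Z_{1,0}(\zeta)=Z_{1,1}(\zeta)$. Define $Y\ge0$ by
$$
Y^2=n^2Z_{0,2}(\zeta)^2+nZ_{1,1}(\zeta)^2+\sum_{k\ge2}\frac{Z_{k,0}(\zeta)^2}{k!\,(2\Lambda)^k}.
$$
Lemma 3 gives $E(Y^2)\le C\|\zeta\|_P^2\le C\|\phi\|_P^2$. For large $C_0$ we have $2\Lambda\nu^2\le1/2$, and the Cauchy–Schwarz inequality yields
$$
|r_n|\le CY\Big\{n^{-2}+n^{-1}\nu^2+\sum_{k\ge2}(2\Lambda\nu^2)^k\Big\}^{1/2}\le\frac{CY(1+n\xi^2)}n .
$$
For vector-valued $\phi$, the same bounds hold with $Y^2$ summed over the coordinates. By Markov's inequality, the events $\{CY>t^{1/3}\|\phi\|_P\}$ and $\{1+n\xi^2>t^{2/3}\}$ each have probability at most $Ct^{-2/3}$. This proves the theorem. □

### S5. *Proof of Theorem 2*

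For (i), write $\eta=P\eta+\sum_j\eta_j$ with $P_j\eta_j=0$. Equation (3) implies that
$$
\pi_j\eta_j=P(\phi\mid x_j)-P\{\chi(\eta-\eta_j)\mid x_j\}.
$$
Since $\eta-\eta_j$ does not depend on $x_j$, we get $|\eta_j|\le(1+\|\eta\|_P)/\kappa\le2/\kappa^2$. Under $P$, the $\eta_j$ are independent, uniformly bounded, and have total variance at most $\kappa^{-2}$. Also $|P\eta|$ and $|\theta|$ are at most $1/\kappa$. Therefore
$$
P\exp(|\psi|)\ \text{is bounded by a constant depending only on }\kappa. \tag{16}
$$
Asymptotic normality follows from Theorem 1 and Lyapunov's theorem.

By (16), the functions $s\mapsto\log P_{\mathcal I}(e^{s\psi})$ and $s\mapsto P(\phi e^{s\psi})/P(\chi e^{s\psi})$ have uniformly bounded derivatives up to order three on $|s|\le1/2$. By (3), the derivative of the second at zero is $P(\phi\psi)/p=\sigma^2$. Uniformly for bounded $t$, it follows that $n^{1/2}(\theta_{t\psi}-\theta)\to t\sigma_0^2$. The loglikelihood ratio of the sample is, also uniformly,
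$$
tn^{-1/2}\sum_i\psi(X_i)-t^2\sigma_0^2/2+o(1).
$$
The experiments are thus locally asymptotically normal with information $\sigma_0^2$, and the target has derivative $\sigma_0^2$. In such a sequence, the local minimax risk for a symmetric bowl-shaped loss is at least that of a centred normal variable with variance equal to the squared derivative divided by the information (van der Vaart & Wellner, 1996, Theorem 3.11.5). This is the stated bound.

By Theorem 1 and Le Cam's third lemma, $n^{1/2}(\hat\theta-\theta_{t_n\psi})\to N(0,\sigma_0^2)$ under $\operatorname{pr}_{t_n\psi}$ for every bounded sequence $t_n$. Hence $\hat\theta$ attains the bound.

For (ii), bounded additive functions are dense in $\mathcal A$. After rescaling and centring, the failure of Condition 1 gives bounded additive $a^{(m)}$ with
$$
P_{\mathcal I}a^{(m)}=0,\qquad P_{\mathcal I}\{(a^{(m)})^2\}\le1/2,\qquad\|a^{(m)}\|_P\to\infty .
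$$
By the uniform boundedness principle, $P(\phi a^{(m)})$ is unbounded for some $\phi\in L^2(P)$. Given $M$, choose $a=a^{(m)}$ with $|P(\phi a)|/p>2M$. Then $n^{1/2}|\theta_a-\theta|>2M$ for large $n$.

The chi-squared divergence between the two sample laws tends to $\exp\{P_{\mathcal I}(a^2)\}-1<1$. Their total variation distance is therefore eventually at most $1/2$. No estimate is within $Mn^{-1/2}$ of both targets, so the two error probabilities sum to at least $1/2$. □

### S6. *Proof of Corollary 1*

Work on the event of §S4. Write $\hat\eta-\eta=c+a$, where $c$ is constant and $\hat P_ja_j=0$, and put $\Gamma^2=\hat P\{\chi(c+a)^2\}$. The definitions of $\hat\eta$ and $\zeta$ give $\Gamma^2=\hat P\{\zeta(c+a)\}$.

Let $v=\sum_j(1+g_j)a_j$, which belongs to $\mathcal G$. The function $Ga$ is the derivative of $\prod_j(1+g_j+sv_j)$ at $s=0$. Thus (14) gives $\|Ga-v\|\le C\xi\|v\|$. For large $C_0$, (12), (13) and (2) imply that
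$$
\|v\|^2/C\le\beta(Ga,v)=\hat P\{\chi(c+a)v^\circ\}\le\Gamma\{\operatorname{var}_{\hat P}(v)\}^{1/2}\le C\Gamma\|v\|.
$$
The second inequality holds because $\hat Qv$ minimizes $b\mapsto\hat P\{\chi(v-b)^2\}$, and the last uses (15). Hence $\|v\|\le C\Gamma$. From $c\hat P\chi=\hat P\{\chi(c+a)\}-\bar P(\chi Ga)$ we also get $|c|\le C\Gamma$.

Now $\Gamma^2=c\hat P\zeta+\bar P(\zeta v)+\bar P\{\zeta(Ga-v)\}$. Using (5) and (12) for the middle term,
$$
\Gamma^2\le C\Gamma\big\{|\hat P\zeta|+Z_{0,2}(\zeta)+Z_{1,1}(\zeta)+\xi\|\zeta\|\big\}.
$$
Here $\|\zeta\|^2\le2Z_{0,0}(\zeta^2)=O_P(1)$, by Lemma 3 and (16). It follows that $\Gamma=O_P(n^{-1/2})$. Theorem 1, applied to the integrand $\chi\eta^2$, gives $\hat P_{\mathcal I}(\eta^2)=\theta^2+\sigma^2+O_P(n^{-1/2})$. These two facts prove the assertion about $\hat\sigma^2$.

Let $X_1^*,\ldots,X_{n^*}^*$ be all the claims. Given $n$, the observed claims are a sample from $P_{\mathcal I}$, so Theorem 1 gives
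$$
n\hat\theta-n_{\mathcal J}=-\sum_{i=1}^{n^*}\zeta(X_i^*)+O_P(1).
$$
The summands have mean zero, bounded fourth moments, and variance $p(\theta+\theta^2+\sigma^2)\ge P(\mathcal J)$. Since $n/(n^*p)\to1$ in probability, the theorems of Lyapunov and Slutsky complete the proof. □

### S7. *Proof of Proposition 1*

Let $a=\sum_ja_j$ have variance one under $P$. Put $D_j=a_j(W_j)-a_j(W_j')$, where $W$ and $W'$ are independent with law $P$. Then $\sum_jE(D_j^2)=2$. The concentration inequality of Esseen (1968) gives a universal $c_0\ge1$ such that
$$
P(|a|\le\delta)\le c_0\delta\Big[\sum_jE\{\min(D_j^2,\delta^2)\}\Big]^{-1/2}\qquad(\delta>0).
$$
Take $\delta=p/(2c_0)$. If the sum in brackets is at least one, then $P(\mathcal I\cap\{|a|>\delta\})\ge p/2$, and so $P(\chi a^2)\ge p^3/(8c_0^2)$.

Otherwise $\sum_jE\{D_j^2I(|D_j|>\delta)\}\ge1$. Define $b_j(W_j)=E\{D_jI(|D_j|>\delta)\mid W_j\}$. By symmetry,
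$$
P_jb_j=0,\qquad P_j(a_jb_j)=\tfrac12E\{D_j^2I(|D_j|>\delta)\}.
$$
Let $\chi_j$ be the indicator of $\mathcal I_j$. Since it does not depend on $x_j$, we have $P(\chi_jab_j)=P(\mathcal I_j)P_j(a_jb_j)$. With $b=\sum_j|b_j|$, it follows that
$$
\varepsilon/2\le\sum_jP(\chi_jab_j)\le\|\chi a\|_P\|\chi b\|_P .
$$
Now $Pb\le2/\delta$ and $\operatorname{var}_P(b)\le2$, so $\|\chi b\|_P\le2p^{1/2}/\delta+2^{1/2}\le6c_0p^{-1/2}$. Since $p\ge\varepsilon$, both cases give, after rescaling,
$$
P(\chi a^2)\ge\frac{\varepsilon^2p}{144c_0^2}\operatorname{var}_P(a)\qquad(a\in\mathcal A).
$$
Finally, $p^{1/2}|Pa|\le\|\chi a\|_P+\{\operatorname{var}_P(a)\}^{1/2}$, so $P(a^2)\le\{2P(\chi a^2)+3\operatorname{var}_P(a)\}/p$. Condition 1 follows with $\kappa=\varepsilon^4/(720c_0^2)$. □

### S8. *Proof of Proposition 2*

Put $W(x)=d^{-1/2}(2\sum_jx_j-d)$. Under $P$, this converges to a standard normal variable, together with all its moments. Thus $p\to1/2$ and $\theta\to1$. Under $P_{\mathcal I}$, the mean of $W$ tends to $-(2/\pi)^{1/2}$ and its variance tends to $1-2/\pi$.

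By uniqueness in (3), $\eta$ is symmetric in the components, so $\psi$ is a multiple of $a=W-P_{\mathcal I}W$. Therefore
$$
\sigma^2=\frac{\{P(\phi a)/p\}^2}{P_{\mathcal I}(a^2)}\to\frac{8/\pi}{1-2/\pi}=\frac8{\pi-2},
$$
and Theorem 2 gives the limit distribution of $\hat\theta$.

The probability that some observation has component sum exactly $d/2$ is $O(nd^{-1/2})$, which tends to zero if $d/n^2\to\infty$. When there is no such observation, every truncation time is at least one. Each product-limit estimator then equals $\hat Q_j$, and $\hat\theta^R=1/\hat Q(\mathcal I)-1$.

Under $\hat Q$, the variable $W$ is a sum of independent terms bounded by $d^{-1/2}$. Its mean is $n^{-1}\sum_iW(X_i)$, which tends to $-(2/\pi)^{1/2}$ in probability. Its variance is $1-4d^{-1}\sum_j[\hat Q_j(\{1\})-1/2]^2$, which tends to one in probability because each squared term has expectation $O(n^{-1}+d^{-1})$. The Berry–Esseen theorem gives $\hat Q(\mathcal I)\to\Phi\{(2/\pi)^{1/2}\}$ in probability. □
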